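# Diffusion Time as Inverse Temperature in Spectral Gromov-Wasserstein Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral Gromov-Wasserstein (GW) matching aligns two graphs by comparing their heat kernels at a time $t$. We determine what this method computes when the graphs are sampled independently from stochastic block models with $n$ nodes and expected degree $n^\delta$, for every $\delta\in(1/2,1)$ and every irrational $\delta\in(0,1/2)$. At large times we remove the stationary mode of the kernel. The loss has no regularizer and its minimizers are permutations. Nevertheless, the couplings they induce between blocks converge to solutions of an *entropically regularized* GW problem. Sampling noise fixes an explicit temperature, and diffusion amplifies the signal exponentially against it. For two communities this locates the time at which matching becomes consistent. When the communities have small contrast, the matching is no better than random before that time and follows the Curie-Weiss magnetization curve after it. The proof rests on a second-order formula for the maximal edge overlap of two independent random graphs.

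## 1 INTRODUCTION

The Gromov-Wasserstein (GW) problem matches the nodes of two graphs so that two chosen matrices agree as well as possible. Xu et al. (2019) use adjacency matrices. Chowdhury and Needham (2021) use heat kernels, and find experimentally that the resulting matchings respect large-scale structure better. They note the absence of tools for comparing such choices beyond benchmarks, and they leave open how the method depends on the diffusion time $t$.

We answer these questions for two graphs sampled independently from block models. There is no true node correspondence in this setting, and a useful matching is one that aligns the blocks. The difficulty is that an optimizer with $n!$ choices can also align accidental edges.

We show that this overfitting has an exact description. The permutations that induce a coupling $\pi$ between blocks form a fraction $e^{-n\mathrm{KL}(\pi)+o(n)}$ of all permutations, where $\mathrm{KL}(\pi)$ is the mutual information of $\pi$. A smaller family fits less noise, so noise acts on the optimizer as an entropy penalty. Theorem 3 identifies the penalty and its weight. Theorem 4 deduces a phase transition in $t$. For two communities with fixed contrast $\theta$ and degree $d=n^\delta<\sqrt n$, it occurs at

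$$t_c=\frac{\log(n/d^2)+\log\log n}{2\theta}+O(1).$$

The penalty is smaller than the total fitted noise by a factor of order $\log n$, so leading-order estimates cannot detect it. Most of the work goes into Theorem 5, which computes the next term.

**Related literature.** Spectral GW distance originates with Mémoli (2011), and entropic GW was developed as a computational device by Peyré et al. (2016). Zhang et al. (2024) study sampled points whose pairwise distances are observed exactly. Queric et al. (2026) and Dufour et al. (2026) fit one random graph to a small template.

The closest results concern the maximal edge overlap of two independent Erdős-Rényi graphs. Ding et al. (2022) prove that it is $(1+o(1))n/(1-2\delta)$ for $\delta<1/2$. Du et al. (2023) prove that it exceeds the mean overlap by $(1+o(1))d\sqrt{n\log n}$ for $\delta>1/2$. Theorem 5 refines both results and extends them to block models.

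Our dense argument follows the second moment and concentration strategy of Du et al., combined with the Lindeberg method of Chatterjee (2005). The earlier sparse lower bounds are algorithmic. Ours uses the planting argument of Mossel et al. (2022) and large deviations for local neighborhoods (Bordenave and Caputo, 2015; Baldasso et al., 2022). We also borrow balanced loads from Hajek (1990) and Anantharam and Salez (2016), a theory applied to correlated graphs by Ding and Du (2022), and edge-orbit counting from Wu et al. (2020). Irrational exponents play a role similar to the one they have in Shelah and Spencer (1988).

## 2 SPECTRAL GW ON RANDOM GRAPHS

**Gromov-Wasserstein Loss.** Let $\mathcal C(\mu,\nu)$ be the set of couplings of two probability vectors. For symmetric matrices $U,V$ and $\pi\in\mathcal C(\mu,\nu)$, put

$$\langle U,V\rangle_\pi=\sum U_{aa'}V_{bb'}\pi_{ab}\pi_{a'b'},\qquad \mathrm{KL}(\pi)=\sum\pi_{ab}\log\frac{\pi_{ab}}{\mu_a\nu_b}.$$

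The loss $\mathrm{GW}_{U,V}(\pi)=\sum(U_{aa'}-V_{bb'})^2\pi_{ab}\pi_{a'b'}$ equals a constant minus $2\langle U,V\rangle_\pi$. Entropic GW adds a multiple of $\mathrm{KL}$ to it.

**Heat Kernels.** Consider a graph without isolated nodes, with adjacency matrix $A$ and degree matrix $D$. Let $P=D^{-1/2}AD^{-1/2}$, and let $u$ be the unit vector proportional to $D^{1/2}\mathbf 1$. The heat kernel and the *centered heat kernel* are

$$K^t=e^{-t(I-P)},\qquad \widehat K^t=K^t-uu^T.$$

The mode $uu^T$ records only degrees and never decays, so at large times it makes the loss sort nodes by degree. We remove it, as is done in diffusion maps (Coifman and Lafon, 2006). For regular graphs this changes the loss by a constant.

An *optimal matching* of two $n$-node graphs $G,H$ is a global minimizer of the GW loss between $\widehat K_G^t$ and $\widehat K_H^t$, with uniform node weights. The next lemma is a strict form of Lemma 1 of Chowdhury and Needham (2021).

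**Lemma 1.** *Every optimal matching is $1/n$ times a permutation matrix. The same holds with $K^t$ in place of $\widehat K^t$.*

Indeed, $\widehat K^t$ is positive semidefinite with null space spanned by $u$. Hence $\langle\widehat K_G^tX,X\widehat K_H^t\rangle>0$ unless $X=u_Gv^T+v'u_H^T$. If such an $X$ has zero row sums, then $v'$ is parallel to $u_G$. If it also has zero column sums, then $X=0$. The loss is therefore strictly concave on the Birkhoff polytope. The case of $K^t$ follows from positive definiteness.

**Block Models.** Fix probability vectors $\mu,\nu$ with positive rational entries, and let $n$ run through multiples of their common denominator. Fix symmetric matrices $U,V$ with entries in $[-1,1]$ such that $U\mu=0$ and $V\nu=0$. We assume that each has a positive eigenvalue.

The graph $G$ has $n\mu_a$ nodes in block $a$. Distinct nodes in blocks $a,a'$ are joined independently with probability $p(1+\theta U_{aa'})$. The graph $H$ is built independently from $(\nu,V)$. Here

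$$d=np=n^\delta,\qquad \delta\in(\tfrac12,1)\ \text{ or }\ \delta\in(0,\tfrac12)\setminus\mathbb Q,$$

and the *contrast* $\theta=\theta_n\in(0,1)$ converges to $\theta_*\in[0,1)$. We call the two ranges of $\delta$ dense and sparse.

A bijection $\sigma$ between the node sets has a *block coupling* $\pi_\sigma\in\mathcal C(\mu,\nu)$, whose $(a,b)$ entry is the fraction of nodes sent from block $a$ to block $b$. Write $U=\sum_j\lambda_j\phi_j\phi_j^T$ with $\phi_j$ orthonormal in $L^2(\mu)$. The nontrivial part of the model's heat kernel, suitably rescaled, is

$$U_t=\sum_j\frac{e^{t\theta\lambda_j}-1}{t}\,\phi_j\phi_j^T.$$

Define $V_t$ in the same way.

**Temperature and Entropy.** Set

$$\beta=\begin{cases}(1-2\delta)\log n&\text{(sparse)},\\ 2\sqrt{n\log n}/d&\text{(dense)},\end{cases}\qquad \tau=\frac{2n}{\beta d^2}.$$

We call $\tau$ the *temperature*. The penalty will be $\mathcal I=\mathrm{KL}-\Sigma$, where $\Sigma=0$ in the dense case.

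In the sparse case $\Sigma$ counts the possible graphs of matched edges. Put $\gamma=1-2\delta$ and $c=1/\gamma>1$. Identify a graph $F$ with its edge set. Let each edge divide one unit of mass between its endpoints, and let $\ell_v$ be the resulting *load* at $v$. The *imbalance* $\operatorname{imb}(F)$ is the least possible value of $\sum_v|\ell_v-c|$.

A *type vector* $z$ assigns a pair of blocks $(a_v,b_v)$ to each $v\in[n]$, and $\pi_z$ denotes its empirical distribution. Define

$$w_z(F)=\prod_{vv'\in F}\frac{(1+\theta_*U_{a_va_{v'}})(1+\theta_*V_{b_vb_{v'}})}{n},$$

$$\Sigma(\pi)=\lim_{\xi\downarrow0}\limsup_{n\to\infty}\frac1n\log\max_{\|\pi_z-\pi\|\le\xi}\ \sum_{\operatorname{imb}(F)\le\xi n}w_z(F).\tag{1}$$

In (1), $n$ ranges over all positive integers.

**Lemma 2.** *Replacing $\limsup$ by $\liminf$ does not change (1). The function $\Sigma$ is finite and upper semicontinuous, and*

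$$\sup\Sigma-\inf\Sigma\le2c\log\frac{1+\theta_*}{1-\theta_*}.$$

*There is a constant $C$ such that $\Sigma((1-h)\pi+h\mu\nu^T)\ge\Sigma(\pi)-Ch$ for $h\in[0,1]$.*

Thus $\mathcal I$ is the usual entropic penalty, up to a constant, whenever $\delta>1/2$ or $\theta\to0$.

## 3 GRAPH MATCHING

**The Entropic Limit.** Let $T_n=d^{1/20}(1+\tau^{-1/2})$.

**Theorem 3.** *Let $t=t_n\in[1,T_n]$, and suppose that for some numbers $s_n>0$,*

$$U_t/s_n\to\mathsf U,\qquad V_t/s_n\to\mathsf V,\qquad \tau/s_n^2\to\varepsilon\in[0,\infty).$$

*Then, uniformly over optimal matchings $\sigma$, the distance from $\pi_\sigma$ to*

$$\operatorname*{arg\,min}_{\pi\in\mathcal C(\mu,\nu)}\ \big\{\mathrm{GW}_{\mathsf U,\mathsf V}(\pi)+2\varepsilon\,\mathcal I(\pi)\big\}\tag{2}$$

*tends to zero in probability. If $\varepsilon>0$, every coupling in (2) has full support. The same conclusions hold for the uncentered kernel $K^t$ if $e^{2t}\le n^{-\epsilon_0}d\tau$ for some fixed $\epsilon_0>0$.*

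Every sequence of times in $[1,T_n]$ has a subsequence satisfying the hypothesis, with $s_n^2=\tau+\|U_t\|^2+\|V_t\|^2$. In the sparse case $\tau\to\infty$, so a bounded $t$ makes the GW term disappear from (2). Increasing $t$ amplifies that term exponentially and leaves $\tau$ unchanged.

**The Scale Parameter.** Take two equal communities in each graph, with $U=V=\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. The *agreement* of a block coupling is $\rho=|\pi_{11}+\pi_{22}-\pi_{12}-\pi_{21}|$. It is $0$ for the product coupling and $1$ for a perfect alignment.

**Theorem 4.** *In this model, assume $\theta^2=o(\tau)$ and $\theta T_n\ge\log^2n$. Let $t_c$ be the positive solution of*

$$\frac{e^{\theta t_c}-1}{t_c}=\sqrt{\tau/2}.$$

*Let $t=t_n\ge1$ satisfy $\theta(t-t_c)\to x\in[-\infty,\infty]$. The following hold uniformly over optimal matchings.*

1. *If $x=\infty$, then $\rho\to1$ in probability. Otherwise $\rho$ is bounded away from $1$ with probability tending to one.*
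2. *If $\theta\to0$ and $x<\infty$, then $\rho$ converges in probability to the largest solution of*
$$\rho=\tanh(e^{2x}\rho).$$
*In particular, the limit is zero exactly when $x\le0$.*

In the sparse case the assumptions allow any fixed contrast, and solving for $t_c$ gives the formula in the introduction. If moreover $\theta>(1-2\delta)/(1-\delta)$, the transition lies in the range where Theorem 3 also covers $K^t$. Throughout Theorem 4, the Fiedler vector of either graph recovers all but $o(n)$ of its labels. The failure before $t_c$ is therefore a property of the loss.

**Connection to Spectral Clustering.** Suppose that the two models coincide and that $U$ has a simple top eigenvalue $\lambda$, with unit eigenvector $\phi$. Let $\theta\to0$, $\theta t\to\infty$, $t\le T_n$ and $2e^{2t\theta\lambda}/(t^2\tau)\to\kappa<\infty$. Then Theorem 3 applies with $\mathsf U=\mathsf V=\sqrt{\kappa/2}\,\phi\phi^T$ and $\varepsilon=1$. The stationarity condition in (2) reads

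$$\pi_{ab}=f_ag_b\,e^{\kappa r\phi_a\phi_b},\qquad r=\sum\pi_{ab}\phi_a\phi_b.$$

So, near the transition, unregularized spectral GW computes a Sinkhorn plan between the Fiedler coordinates of the models.

**Maximal Overlap.** Let $A,B$ be the adjacency matrices of $G,H$, and put $\bar A=A-\mathbb EA$ and $\bar B=B-\mathbb EB$. Summing over unordered pairs $e$, define

$$\bar Q(\sigma)=\sum_e\bar A_e\bar B_{\sigma e},\qquad \mathcal E(\sigma)=\frac\beta n\big(\bar Q(\sigma)-M_n\big),$$

where $M_n=\beta^{-1}\log n!$ in the sparse case and $M_n=d\sqrt{\log n!}$ in the dense case.

**Theorem 5.** *For closed $\mathcal K\subset\mathcal C(\mu,\nu)$ and relatively open $\mathcal O\subset\mathcal C(\mu,\nu)$,*

$$\max_{\pi_\sigma\in\mathcal K}\mathcal E(\sigma)\le-\min_{\mathcal K}\mathcal I+o_{\mathbb P}(1),\qquad \max_{\pi_\sigma\in\mathcal O}\mathcal E(\sigma)\ge-\inf_{\mathcal O}\mathcal I-o_{\mathbb P}(1),$$

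*with an additional error $O(\theta\log n)$ in the dense case. No positive eigenvalue is needed here.*

For example, the maximal number of common edges of two independent sparse Erdős-Rényi graphs is

$$cn+\big(c(\Sigma_0-1)+o_{\mathbb P}(1)\big)\frac n{\log n},$$

where $\Sigma_0$ is the value of (1) for $w_z(F)=n^{-|F|}$.

## 4 DISCUSSION

On sampled networks, $t$ controls how much noise spectral GW fits, in addition to selecting a geometric scale. For sparse graphs a useful $t$ must grow with the graph, at the rate given by Theorem 4.

The results concern global minimizers, equal graph sizes and constant expected degrees. They do not analyze gradient descent. Rational $\delta\le1/2$ is not covered, and we have no closed form for $\Sigma$. For the uncentered kernel at larger times, a similar analysis would have to condition on the degree sequences.

## A Proofs of Theorems

We first deduce Theorems 3 and 4 from Lemma 2 and Theorem 5, and then prove those two results. "Whp" means with probability tending to one. The named concentration and perturbation inequalities are in Vershynin (2018).

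### A.1 Theorem 3

A prime denotes an object of $H$, pulled back to the nodes of $G$ by $\sigma$. By Lemma 1, optimal matchings maximize the Frobenius product of the two kernels over $\sigma$. Put $s=\|U_t\|+\|V_t\|$.

**Lemma 6.** *For either kernel in its stated range of times, whp and uniformly in $\sigma$, this Frobenius product multiplied by $e^{2t}/t^2$ equals*

$$\mathrm{const}+\langle U_t,V_t\rangle_{\pi_\sigma}+2d^{-2}\bar Q(\sigma)+o(\tau+s^2).$$

*The constant may depend on the graphs, but not on $\sigma$.*

*Proof.* In this proof $\lesssim$ hides powers of $\log n$, and $\eta=d^{-1/2}$. Up to such powers, $\tau$ equals $n\eta^4+\sqrt n\eta^2$. Let $y=-1$ for the centered kernel and $y=e^t-1$ for the uncentered one. Substituting the bounds on $t$ shows that each of

$$t\eta,\qquad nt^3\eta^5/\tau,\qquad (t\eta)^2/\sqrt\tau,\qquad |y|\eta/\sqrt\tau\tag{3}$$

is at most a fixed negative power of $n$. Note that $|y|\ge1$. Call an error *negligible* if it is $o(\tau+s^2)$.

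Let $S$ be the $n\times n$ matrix with entries $\theta U_{aa'}/n$ between blocks $a$ and $a'$. Set

$$W=\bar A/d,\qquad N=P-uu^T-S,\qquad E=N-W.$$

Whp, $|D_{ii}/d-1|\lesssim\eta$, all codegrees are $\lesssim1+d^2/n$, and $\|W\|\lesssim\eta$ by the matrix Bernstein inequality. Consequently

$$|E_{ij}|\lesssim\eta(A_{ij}/d+1/n)\quad(i\ne j),\qquad |E_{ii}|\lesssim1/n.\tag{4}$$

This gives $\|E\|_F\lesssim\sqrt n\eta^2$ and, by bounding row sums, $\|E\|,\|N\|\lesssim\eta$.

*The stationary mode.* The kernel multiplied by $e^t$ is $I+yuu^T+tM$, where $M=(e^{t(S+N)}-I)/t$ satisfies $Mu=0$. The quantity in the lemma is therefore

$$\mathrm{const}+\langle M,M'\rangle+t^{-2}y^2\langle u,u'\rangle^2+t^{-1}y\,(u^TM'u+u'^TMu').$$

Since $\|u-u'\|\lesssim\eta$, the last two terms differ from a constant by $\lesssim y^2\eta^2+|y|\eta^2(\|M\|+\|M'\|)$. The next step shows $\|M\|\lesssim s+\eta$, so this error is negligible.

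*The signal.* Write $M=\Lambda+\Omega$, where $\Omega=(e^{tN}-I)/t$. Duhamel's formula gives

$$\Lambda=\frac1t\int_0^te^{v(S+N)}Se^{(t-v)N}\,dv.$$

Let $\lambda>0$ be the top eigenvalue of $U$ on $L^2(\mu)$. Then $\theta\lambda\le(e^{t\theta\lambda}-1)/t=O(s)$, and $\|e^{v(S+N)}-e^{vS}\|\lesssim t\eta e^{v\theta\lambda}$ for $v\le t$. As $S$ has bounded rank, $\Lambda$ differs from $(e^{tS}-I)/t$ by $\lesssim t\eta s$ in nuclear norm. The latter matrix has block entries $U_t/n$. Hence

$$\langle\Lambda,\Lambda'\rangle=\langle U_t,V_t\rangle_{\pi_\sigma}+o(s^2).$$

Since $\|\Omega\|\lesssim\eta$, the cross terms $\langle\Lambda,\Omega'\rangle$ and $\langle\Omega,\Lambda'\rangle$ are $\lesssim s\eta$, which is negligible.

*The noise.* Write $\Omega=W+Y$ and $Y=E+\frac t2W^2+R$. Taylor's formula gives $\|R\|_F\lesssim\sqrt nt^2\eta^3$. The codegree bound shows that off-diagonal entries of $N^2$ are $\lesssim\eta^4+1/n$. Therefore both $X=Y$ and $X=Y-E$ satisfy

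$$\|X\|_F\lesssim\sqrt nt\eta^2,\qquad \max_{i\ne j}|X_{ij}|\lesssim t^2\eta^3+t/n.\tag{5}$$

Condition on $H$. Bernstein's inequality and a union bound over $\sigma$ give, for $X'=Y'$ and $X'=Y'-E'$,

$$|\langle W,X'\rangle|+|\langle E,X'\rangle|\lesssim\eta\|X'\|_F+n\eta^2\max_{i\ne j}|X'_{ij}|.$$

For the term involving $E$, use (4) and apply Bernstein's inequality to the entries $|X'_{ij}|$. By (3) and (5), the right side is negligible. The same holds with the graphs exchanged. Now

$$\langle\Omega,\Omega'\rangle=\langle W,W'\rangle+\langle W+E,Y'\rangle+\langle Y,W'\rangle+\langle Y-E,E'\rangle+\langle Y-E,Y'-E'\rangle.$$

The first term is $2d^{-2}\bar Q(\sigma)$ and the next three are negligible. By Cauchy-Schwarz, the last is $\frac{t^2}4\|W'W\|_F^2$ up to a negligible error $\lesssim nt^3\eta^5$.

Given $H$ and $\sigma$, the norm $\|W'W\|_F$ is a convex function of the edges of $G$. Its Lipschitz constant is $\lesssim\eta^3$ and its root mean square is $\lesssim\sqrt n\eta^2$. By Talagrand's inequality and a union bound, its square is within $\lesssim n\eta^5$ of its conditional mean for every $\sigma$. Finally, $\mathbb EW^2$ is diagonal, and its diagonal entries agree up to $O(\theta/n)$. The conditional mean thus varies with $\sigma$ by $\lesssim\theta\eta^2$. The resulting errors $nt^2\eta^5$ and $s(t\eta)^2$ are negligible by (3). ∎

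*Proof of Theorem 3.* We have $2d^{-2}\bar Q=\mathrm{const}+\tau\mathcal E$. By Lemma 6, optimal matchings maximize

$$\langle\mathsf U,\mathsf V\rangle_{\pi_\sigma}+(\tau/s_n^2)\,\mathcal E(\sigma)\tag{6}$$

up to $o_{\mathbb P}(1)$. In the dense case, the additional error in Theorem 5 contributes $O(\tau s_n^{-2}\theta\log n)=O(\sqrt\tau\log n)=o(1)$, because $\theta$ and $\sqrt\tau$ are $O(s_n)$.

Let $\Phi(\pi)=\langle\mathsf U,\mathsf V\rangle_\pi-\varepsilon\mathcal I(\pi)$. It is bounded and upper semicontinuous, and its maximizers form the set (2). Applying Theorem 5 to small neighborhoods of a maximizer shows that the maximum of (6) is at least $\max\Phi-o_{\mathbb P}(1)$. Let $\mathcal K$ be a closed set disjoint from (2). Covering it by finitely many small closed subsets shows that (6) is at most $\max_{\mathcal K}\Phi+o_{\mathbb P}(1)$ on $\mathcal K$. Since $\max_{\mathcal K}\Phi<\max\Phi$, the convergence follows.

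If $\pi$ has a zero entry, replacing it by $(1-h)\pi+h\mu\nu^T$ lowers $\mathrm{KL}$ by at least a constant times $h\log(1/h)$ for small $h$. By Lemma 2, the other terms worsen by only $O(h)$. So $\pi$ is not a minimizer when $\varepsilon>0$. ∎

### A.2 Theorem 4

*Proof.* Here $U_t=t^{-1}(e^{\theta t}-1)U$ and $\langle U,U\rangle_\pi=\rho^2$. The assumptions give $\theta t_c\to\infty$ and $\theta t_c=O(\log n)$. It follows that $2(e^{\theta t}-1)^2/(t^2\tau)\to e^{2x}$.

If $x<\infty$, then $t\le T_n$ eventually. Apply Theorem 3 with $s_n=\sqrt\tau$. The set (2) is compact and consists of couplings of full support, so $\rho$ stays away from $1$. When $\theta\to0$, these couplings maximize $\frac12e^{2x}\rho^2-\mathrm{KL}$. The derivative of $\mathrm{KL}$ in $\rho$ is $\operatorname{artanh}\rho$, which is strictly convex on $[0,1)$. This gives part 2.

Let $x=\infty$. Along subsequences with $t\le T_n$, apply Theorem 3 with $s_n=(e^{\theta t}-1)/t$ and $\varepsilon=0$. Suppose instead that $t>T_n$. The matrix $S$ has the single nonzero eigenvalue $\theta$, and $\|N\|=o(\theta)$ whp. By the Weyl and Davis-Kahan inequalities, $\widehat K^t$ is a positive multiple of $vv^T+R$. Here $v$ is within $o(1)$ of the normalized label vector, and $\|R\|_F\le\sqrt ne^{-t\theta/2}\to0$. The objective is then proportional to $\rho^2+o(1)$, uniformly in $\sigma$. ∎

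### A.3 Theorem 5, Dense Case

Let $\mathcal S_\pi=\{\sigma:\pi_\sigma=\pi\}$. When this set is nonempty, Stirling's formula gives

$$|\mathcal S_\pi|=\frac{\prod_a(n\mu_a)!\prod_b(n\nu_b)!}{\prod_{a,b}(n\pi_{ab})!}=n!\,e^{-n\mathrm{KL}(\pi)+O(\log n)}.\tag{7}$$

It is invariant under permutations within the blocks of $H$. Hence a uniform $\sigma\in\mathcal S_\pi$ satisfies

$$\mathbb P(\sigma\text{ takes prescribed values at }s\text{ given nodes})\le(C/n)^s.\tag{8}$$

*Proof.* **Gaussian replacement.** For a nonempty set $\mathcal S$ of bijections, put $\lambda=\beta\log^2n=o(1)$ and $f=\lambda^{-1}\log\sum_{\mathcal S}e^{\lambda\bar Q(\sigma)}$. Then $f=\max_{\mathcal S}\bar Q+o(n/\beta)$.

Independently with probability $h$, replace each $\bar A_e$ and each $\bar B_e$ by a centered Gaussian of the same variance. We may clip these Gaussians to $[-1,1]$ with superpolynomially small error. Let $\psi$ have three bounded derivatives, and differentiate $\mathbb E\psi(\beta(f-M_n)/n)$ in $h$. The result is a sum over entries of the effect of replacing that entry.

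Taylor terms of order at most two cancel. The remainder for $\bar B_e$ is at most

$$Cp\,\frac\beta n\lambda^2\,\mathbb E\big\langle|\bar A_{\sigma^{-1}e}|^3\big\rangle,$$

where the brackets average $\sigma$ with weights proportional to $e^{\lambda\bar Q(\sigma)}$. We can use the same weights for every $e$, since changing one entry alters them by a factor $e^{O(\lambda)}$. The sum over $e$ of the brackets is $\sum_e|\bar A_e|^3$, with mean $O(n^2p)$. Entries of $\bar A$ are treated symmetrically. The derivative is thus $O(\beta\lambda^2d^2/n)=o(1)$, and we may assume that all entries are Gaussian.

Their variances are $p(1+O(\theta+p))$. Rescale them all to $p$. By a Gaussian union bound conditional on $\bar A$, this changes every $\mathcal E(\sigma)$ by $O((\theta+p)\log n)$ whp. Now

$$\bar Q(\sigma)=p\|g\|\,\Xi_\sigma,\qquad \Xi_\sigma=\|g\|^{-1}\sum_eg_eg'_{\sigma e},$$

with $g,g'$ independent standard Gaussian vectors and $p\|g\|=(1+O_{\mathbb P}(1/n))\,d/\sqrt2$. Given $g$, each $\Xi_\sigma$ is standard normal. Thus $\max_{\mathcal S}\Xi\le\sqrt{2\log|\mathcal S|}+O_{\mathbb P}(1)$. With (7), this proves the upper bound.

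**Lower bound.** Take a nonempty $\mathcal S=\mathcal S_\pi$. Fix $\zeta>0$ and let $v=\sqrt{2(\log|\mathcal S|-\zeta n)}$.

If $\sigma,\sigma'$ agree at $s=xn$ nodes, then they agree on at most $(s^2+n)/2$ unordered pairs. By the Hanson-Wright inequality and a union bound, whp over $g$, the correlation $r$ of $\Xi_\sigma$ and $\Xi_{\sigma'}$ is always at most $x^2+C\sqrt{\log n/n}$. Also $\mathbb P(\Xi_\sigma,\Xi_{\sigma'}\ge v)\le e^{-v^2/(1+r)}$. Given such a $g$, the number $Z$ of $\sigma\in\mathcal S$ with $\Xi_\sigma\ge v$ therefore satisfies

$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le e^{O(\sqrt n\log^2n)}\sum_{s=0}^n\mathbb P(s\text{ agreements})\exp\frac{v^2x^2}{1+x^2}.$$

By (8), the summand is at most $(Cn^{2x/(1+x^2)}/s)^s$. This is $e^{O(\sqrt n\log n)}$ for $s\le\sqrt n$. For any fixed $\eta>0$ and large $n$, it is at most $1$ on both ranges $\sqrt n\le s\le n/5$ and $n/5\le s\le(1-\eta)n$.

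For larger $s$, use $\mathbb P(s\text{ agreements})\le n^{n-s}/|\mathcal S|$ and $2x^2/(1+x^2)\le x$. The summand is then at most

$$(n^n/|\mathcal S|)^{1-x}e^{-\zeta xn}\le e^{C\eta n-\zeta n/2}\le1$$

for small $\eta$. Hence $\mathbb P(Z>0)\ge e^{-O(\sqrt n\log^2n)}$. Gaussian concentration upgrades this to $\max_{\mathcal S}\Xi\ge v-O(n^{1/4}\log n)$ whp. Apply (7), choose $\pi\in\mathcal O$ nearly minimizing $\mathrm{KL}$, and let $\zeta\downarrow0$. ∎

### A.4 Lemma 2

For a node set $S$, let $e(S)$ count the edges inside it and $e^+(S)$ the edges meeting it. The max-flow min-cut theorem gives, for $x\ge0$,

$$\min\sum_v(\ell_v-x)_+=\max_S\,(e(S)-x|S|).\tag{9}$$

Changing one edge changes the imbalance by at most $1$, and $\big||F|-cn\big|\le\operatorname{imb}(F)$.

For fixed $\lambda,\zeta,K>0$, a sufficiently large $\Delta$ satisfies

$$\mathbb P\Big(\sum_{v:\deg v>\Delta}\deg v>\zeta n\Big)\le e^{-Kn}\quad\text{in }G(n,\lambda/n).\tag{10}$$

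To see this, choose $C$ so that there are more than $Cn$ edges with probability at most $e^{-2Kn}$. Otherwise the event in (10) gives a set of at most $2Cn/\Delta$ nodes meeting $\zeta n/2$ edges. That has probability at most $2^n(4eC\lambda/(\zeta\Delta))^{\zeta n/2}$.

A random graph $F$ is *$q$-spread* if $\mathbb P(J\subset F)\le q^{|J|}$ for every edge set $J$. Conditioning on an event of probability bounded below only multiplies $q$ by a constant. A graph with $r$ nodes and $m$ edges is *$\kappa$-balanced* if

$$e(S)\le\frac mr|S|-\kappa\min(|S|,r-|S|)\quad\text{for all }S.$$

The next construction is a random version of the cycles with evenly spaced chords used by Ruciński and Vince (1986).

**Lemma 7.** *There are $\kappa_0,K_0>0$, depending only on $c$, with the following property. If $r$ is large and $m/r$ is close enough to $c$, there is a $(K_0/r)$-spread random graph on $r$ nodes that always has $m$ edges, has degrees at most $K_0$, and is $\kappa_0$-balanced.*

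*Proof.* Arrange the nodes in a uniformly random cycle. Put $\lambda=2(m-r)/r$, give the $i$th node $\lfloor\lambda i\rfloor-\lfloor\lambda(i-1)\rfloor$ half-edges, and pair the half-edges uniformly into chords. A uniform cycle and a uniform pairing with bounded degrees are both $O(1/r)$-spread, and so is their union.

An arc with $s$ nodes carries $\lambda s\pm1$ half-edges. If a proper nonempty set $S$ consists of $j$ arcs and $b$ chords leave it, then

$$e(S)\le|S|-j+\tfrac12(\lambda|S|+j-b)=\frac mr|S|-\frac{j+b}2.$$

Both $j$ and $b$ are unchanged by complementation. It therefore suffices to exclude sets of size $s\le r/2$ with $j,b\le\epsilon s$, for a small constant $\epsilon$.

There are at most $2\binom r{\le2\epsilon s}$ sets with so few arcs. For each, there are at most $\binom{\lceil2\lambda s\rceil}{\le\epsilon s}$ choices of leaving half-edges. The remaining half-edges of $S$ pair among themselves with probability at most $(3s/2r)^{\lambda s/3}$. For small $\epsilon$ the product is at most $2(3s/2r)^{\lambda s/4}$, whose sum over $1\le s\le r/2$ tends to zero.

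The resulting graph is simple with probability bounded below, since all degrees are bounded (Bender and Canfield, 1978). Condition on simplicity and balance. ∎

*Proof of Lemma 2.* Suppose first that $w_z(F)=n^{-|F|}$. The sum over all graphs is at most $e^{n/2}$. By (9), Lemma 7 with $r=n$ and $m=\lfloor cn\rfloor$ produces graphs of imbalance at most $1$. By spreadness their total weight is at least $K_0^{-m}$. So $\Sigma_0$ is finite. General weights differ by a factor in $[(1-\theta_*)^2,(1+\theta_*)^2]$ per edge, which gives finiteness and the oscillation bound. Upper semicontinuity is immediate from (1).

For the last assertion, resample each type from $\mu\nu^T$ independently with probability $h$. Fix $F$ and $z$. With probability at least $1/3$, at most $4h|F|$ edges are affected and the new empirical distribution is within $o(1)$ of $(1-h)\pi_z+h\mu\nu^T$. On that event the weight falls by at most a factor $e^{Chn}$. Sum over $F$ and choose the best outcome of the resampling.

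It remains to compare $\limsup$ and $\liminf$. We use Theorem 1.2 of Baldasso et al. (2022): *for $G(n,1/n)$ with i.i.d. node marks in a finite set, the empirical distribution of rooted marked neighborhoods satisfies a large deviation principle in the local weak topology, with speed $n$ and a good rate function.* Take marks $z_v\sim\mu\nu^T$, and consider

$$X_n=\Big(\pi_z,\ \tfrac1n\operatorname{imb}(F),\ \tfrac1n\log\big(n^{|F|}w_z(F)\big)\Big).$$

Starting from equal splits, run $T$ projected subgradient steps of size $T^{-1/2}$ on $\sum_v|\ell_v-c|$, and average the iterates. Subgradients have norm at most $2\sqrt{|F|}$, and the initial distance to an optimum is at most $\sqrt{|F|}/2$. The resulting value is therefore within $3|F|/\sqrt T$ of $\operatorname{imb}(F)$. Each resulting load depends only on a neighborhood of radius $T+1$.

Write the last two coordinates as averages over nodes, using these loads, and discard the terms from nodes of degree above $T$. This gives averages of bounded local functions, which satisfy a large deviation principle by contraction. By (10) and the tail bound on $|F|$, they are exponentially good approximations of $X_n$ as $T\to\infty$. A sequence with such approximations satisfies the large deviation upper bound on compact sets and the lower bound on open sets, with a common rate function (Dembo and Zeitouni, 1998, Theorem 4.2.16(a)).

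Let $Z_n(\xi)$ be the expectation of $n^{|F|}w_z(F)$ on the event that $\|\pi_z-\pi\|\le\xi$ and $\operatorname{imb}(F)\le\xi n$. On this event $X_n$ lies in a fixed compact set, so Varadhan's lemma yields

$$\limsup\tfrac1n\log Z_n(\xi)\le\liminf\tfrac1n\log Z_n(2\xi).$$

A graph with $O(n)$ edges has probability $n^{-|F|}e^{-n/2+O(1)}$, and the sum in (1) depends on $z$ only through $\pi_z$. By counting type vectors, $\frac1n\log Z_n(\xi)$ differs from the expression in (1) by $-\frac12-\mathrm{KL}(\pi)$, up to an error that vanishes as $n\to\infty$ and then $\xi\downarrow0$. ∎

### A.5 Theorem 5, Sparse Case

Let $Q(\sigma)=\sum_eA_eB_{\sigma e}$. Whp $\bar Q=Q+O(d^2)$ uniformly in $\sigma$, and $d^2=o(n/\beta)$. So we work with $Q$.

A bijection $\sigma$ defines a type vector $z(\sigma)$, which records the blocks of $v$ and $\sigma(v)$. Since $np^2=n^{-\gamma}=e^{-\beta}$, every $F$ with $O(n)$ edges satisfies

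$$\mathbb P(F\subset G,\ \sigma F\subset H)=w_{z(\sigma)}(F)\,e^{-\beta|F|+o(n)}.\tag{11}$$

*Proof of the upper bound.* Count triples consisting of an $s$-set, an injection of it into $H$, and $j$ common edges inside it. Their expected number is at most

$$2^nn^s(2n^2p^2)^j/j!\le e^{3n}n^{s-\gamma j}.$$

Put $\omega=n/\sqrt{\log n}$. Whp every graph of common edges satisfies $e(S)\le c|S|+\omega$ for all $S$. If it has at least $cn-\omega$ edges, then (9) bounds its imbalance by $3\omega$. If it has fewer, then $\mathcal E(\sigma)\to-\infty$.

Fix $\pi$ and $\zeta>0$, and take $\xi$ small. Count pairs $(\sigma,F)$ with $\|\pi_\sigma-\pi\|\le\xi$, where $F$ consists of at least $m$ common edges and $\operatorname{imb}(F)\le\xi n$. By (1), (7) and (11), their expected number is at most

$$n!\,e^{-\beta m-n\mathcal I(\pi)+\zeta n}.$$

Hence whp $\mathcal E\le-\mathcal I(\pi)+3\zeta$ on this neighborhood of $\pi$. Finitely many such neighborhoods cover $\mathcal K$. ∎

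For the lower bound we must turn the nearly balanced graphs in (1) into $\kappa$-balanced ones while losing almost no entropy. Irrationality is used only in the next lemma.

**Lemma 8.** *For every $\zeta>0$ there are $\kappa,\xi>0$ such that every $n$-node graph of imbalance at most $\xi n$ has the following properties.*

1. *Deleting at most $\zeta n$ edges makes $e(S)\le(c-\kappa)|S|$ hold for all $S$.*
2. *There are integers $0\le k_v\le\lceil c\rceil$, with sum at most $\zeta n$, such that the original graph satisfies $e^+(S)+\sum_{v\in S}k_v\ge(c+\kappa)|S|$ for all $S$.*

*Proof.* Choose a continued fraction convergent $a/b$ with $b$ large and $0<c-a/b<b^{-2}$. The function $e(S)-\frac ab|S|$ is supermodular, takes values in $\frac1b\mathbb Z$, and is at most $(\xi+b^{-2})n$. Its maximizers are closed under intersection. While its maximum is positive, delete an edge inside the smallest maximizer. Each deletion lowers the maximum by at least $1/b$, so there are at most $(b\xi+1/b)n$ deletions. Choose $b$ first and then $\xi$.

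For part 2, take a convergent $a/b>c$ and the supermodular function $\frac ab|S|-e^+(S)-\sum_Sk_v$. Start with $k=0$, and repeatedly increase $k_v$ by one at a node of the smallest maximizer. By minimality that node has $k_v<a/b\le\lceil c\rceil$ before the increase. The number of steps is bounded as before. ∎

**Lemma 9.** *Fix $\pi\in\mathcal C(\mu,\nu)$ and $\zeta>0$, and let $m=cn+o(n)$. There are $K,\kappa>0$ such that, for large $n$, there exist a type vector $z$ with $\pi_z\in\mathcal C(\mu,\nu)$ and $\|\pi_z-\pi\|\le\zeta$, and a random graph $F$ on $[n]$ satisfying:*

- *$F$ has $m$ edges, has degrees at most $K$, and is $\kappa$-balanced;*
- *$F$ is $(K/n)$-spread;*
- *$\mathbb P(F=J)\le w_z(J)\,e^{-n(\Sigma(\pi)-\zeta)}$ for every graph $J$.*

*Proof.* Reserve a set $R$ of $r=\lfloor\epsilon n\rfloor$ nodes, where $\epsilon$ is small, and let $n_0=n-r$. By the $\liminf$ form of (1), the other $n_0$ nodes have a type vector with empirical distribution $\pi+o(1)$ for which graphs of imbalance $o(n)$ have total weight at least $e^{n\Sigma(\pi)-O(\epsilon n)}$. Assign types on $R$ so that the marginals become exactly $\mu$ and $\nu$.

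Let $\epsilon_1$ be a small constant depending only on $c$. Apply Lemma 8 with tolerance $\epsilon_1\epsilon/2$ to obtain $\xi_1\le\epsilon_1\epsilon/2$. Apply it again with tolerance $\xi_1/3$ to obtain $\xi_2\le\xi_1/3$.

*The main part.* Sample $F_0$ on $[n]\setminus R$ with probability proportional to

$$w_z(F_0)\,e^{-L\operatorname{imb}(F_0)}.$$

For fixed $L$ and large $n$, the normalizing constant is at least $e^{n\Sigma(\pi)-O(\epsilon n)}$. The total weight of all graphs is at most $e^{2n}$. Hence $\operatorname{imb}(F_0)\le\xi_2n_0$ whp, once $L$ is large.

Given all other edges, each edge is present with probability at most $4e^L/n$. So $F_0$ is stochastically dominated by $G(n_0,4e^L/n)$. Apply Lemma 8(1), and use (10) to bound the degrees by deleting at most $\xi_1n_0/3$ further edges. The resulting graph $F_1$ has imbalance at most $\xi_1n_0$. Lemma 8(2) supplies numbers $k_v$ for $F_1$ with $\sum k_v\le\epsilon_1r$.

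*The reserved part.* Place on $R$ a graph from Lemma 7 with

$$m_R=m-|F_1|-\sum k_v=(c\pm3\epsilon_1)r$$

edges. Fix an integer $g\ge4/\kappa_0$. By spreadness, whp there are at most $\log n$ cycles of length at most $2g+1$ in $R$. We can therefore choose $r/C_0$ nodes of $R$, called *ports*, whose mutual distances exceed $2g$ and whose $g$-neighborhoods are trees. Here $C_0$ depends only on $c$, and we take $\epsilon_1<1/C_0$.

Join each $v\notin R$ to $k_v$ ports, using a uniformly random assignment in which no port is used twice. This defines $F$. Condition on the preceding whp events. Given $F_1$, the added edges are $(C/r)$-spread, with $C$ depending only on $c$. Thus $F$ is $O(1/n)$-spread. It has $m$ edges and bounded degrees.

*Balance.* Let $\kappa$ be smaller than $c-1$, $\kappa_0/2$ and both constants from Lemma 8. Suppose $|S\cap R|\le r/2$, and consider a component $Y$ of the graph induced on $S\cap R$, containing $x$ ports. If $|Y|\le g$ and $x\ge1$, then $Y$ is a tree and $x=1$, so $e(Y)+x=|Y|$. Otherwise $x\le|Y|/g$, and

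$$e(Y)+x\le(m_R/r-\kappa_0+1/g)|Y|\le(c-\kappa_0/2)|Y|.$$

Adding the bound for $F_1$ gives $e(S)\le(c-\kappa)|S|$.

Suppose instead that $|S\cap R|>r/2$, and let $T$ be the complement of $S$. At least $(m_R/r+\kappa_0)|T\cap R|$ edges within $R$ meet $T$. Together with Lemma 8(2), this gives $e^+(T)\ge(c+\kappa)|T|$. Since $e(S)=m-e^+(T)$ and $m/n\to c$, the two cases show that $F$ is $\kappa/2$-balanced.

*Point probabilities.* Summing over the deleted edges gives

$$\mathbb P(F_1=J)\le w_z(J)\,e^{-n\Sigma(\pi)+O(\epsilon n)}\sum_{j\le\xi_1n}\frac{(2n)^j}{j!}.$$

Any possible set $J'$ of added edges has size at most $2cr$. Its conditional probability is at most $(C/r)^{|J'|}\le w_z(J')(C'/\epsilon)^{2cr}$. All the error factors are $e^{O(\epsilon\log(1/\epsilon))n}$, which proves the last property for small $\epsilon$. ∎

*Proof of the lower bound.* Fix $\pi\in\mathcal O$ and $\zeta>0$, and put

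$$m=\big\lfloor(\log n!-n\mathcal I(\pi)-3\zeta n)/\beta\big\rfloor=cn+O(n/\log n).$$

Apply Lemma 9 with a tolerance much smaller than $\zeta$, chosen so that $\pi_z\in\mathcal O$. Then fix $\eta>0$, small in terms of all constants so far.

**Step 1: components.** By spreadness, whp $F$ has at most $\log n$ cycles of length below any fixed $s_0$. Consider a component of a spanning subgraph of $F$, with $s\le n/2$ nodes and $e$ edges. If $s\ge s_0$ and $s_0$ is large, balance gives

$$e\le(1-\kappa')\,c\,(s-1)\tag{12}$$

for some constant $\kappa'>0$. Trees also satisfy (12), because $c>1$. So at most $\log n$ components with $s\le n/2$ violate (12), and they have bounded size.

**Step 2: rigidity.** We claim that whp every permutation $g$ with $|F\setminus gF|<\eta m$ moves at most $4\eta m/(c-1)$ nodes.

Suppose $g$ has $h$ cycles, including fixed points. Split $F$ into maximal runs $e,ge,g^2e,\dots$. Fewer than $\eta m$ runs are incomplete orbits. The orbit of an edge is at least as long as the cycle through either endpoint, unless the endpoints are antipodal on one cycle. By balance and (9), the edges can be split so that every load is $m/n$. Charging the reciprocal of each edge's orbit length to its endpoints in these proportions shows that there are at most $hm/n$ complete orbits that are not antipodal.

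Thus $F$ is specified by at most $\eta m+hm/n$ starting pairs, the run lengths, and a set of antipodal pairs. Since $\binom{n^2}{\le j}\le e^nn^j$, there are at most $e^{O(n)}n^{\eta m+hm/n}$ possibilities. Each has probability at most $(K/n)^m$. At most $2^nn^{n-h}$ permutations have $h$ cycles. The total probability for this value of $h$ is therefore at most

$$e^{O(n)}n^{\eta m-(m/n-1)(n-h)}.$$

This is superexponentially small if $n-h\ge2\eta m/(c-1)$. As $g$ moves at most $2(n-h)$ nodes, the claim follows. From now on we condition $F$ on the conclusions of Steps 1 and 2.

**Step 3: planting.** Choose $\sigma$ uniformly from $\mathcal S_{\pi_z}$. Given $\sigma$, sample $F$ with its nodes relabeled so that $z$ becomes $z(\sigma)$. Regard $X=(F,\sigma F)$ as a set of $2m$ potential edges of the disjoint union $\Gamma=G\sqcup H$. Write $q(J)=\mathbb P(J\subset\Gamma)$. By (7), (11), Lemma 9 and the choice of $m$, each outcome satisfies

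$$\mathbb P(\sigma,F)\le e^{-\zeta n}q(X).\tag{13}$$

Let $(\sigma',F')$ be an independent copy, with edge set $X'$, and put $j_0=n/\log^2n$. It suffices to prove

$$\mathbb E\big[q(X\cap X')^{-1}\mathbf 1\{|X\cap X'|>j_0\}\big]\to0.\tag{14}$$

Indeed, $Z(J)=\mathbb E_{X'}[\mathbf 1\{X'\subset J\}/q(X')]$ is the likelihood ratio of $\Gamma\cup X$ with respect to $\Gamma$. Hence $\mathbb P(Z(\Gamma\cup X)\le x)\le x$ for all $x>0$. The part of $Z(\Gamma\cup X)$ coming from $|X\cap X'|>j_0$ has the expectation displayed in (14). So whp some possible $X'$ lies in $\Gamma\cup X$ and has at most $j_0$ edges outside $\Gamma$. Then $Q(\sigma')\ge m-j_0$, which gives $\mathcal E(\sigma')\ge-\mathcal I(\pi)-3\zeta-o(1)$.

To prove (14), fix $(\sigma,F)$ and set $g=\sigma'^{-1}\sigma$ and $F_g=F\cap gF$. Then

$$|X\cap X'|=|F'\cap F|+|F'\cap gF|.$$

**Step 4: the contribution of $|F_g|\le(1-\eta)m$.** Put $\lambda=2/((1-\theta)p)$. The integrand in (14) is at most $2^{-j_0}\lambda^{|X\cap X'|}$. Spreadness gives $\mathbb E\prod_{e\in F'}(1+x_e)\le\prod_e(1+Kx_e/n)$ for $x_e\ge0$. Therefore

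$$\mathbb E\big[\lambda^{|X\cap X'|}\mid\sigma'\big]\le(1+K\lambda/n)^{2m}(1+K\lambda^2/n)^{|F_g|}\le e^{O(n/d)}(Cn^\gamma)^{|F_g|}.\tag{15}$$

Let $y$ be the number of edges in a spanning forest of $F_g$. We claim that, for a constant $\kappa''\in(0,1)$,

$$\gamma|F_g|\le(1-\kappa'')y+O(\log n).\tag{16}$$

If all components have at most $n/2$ nodes, this follows from (12). Otherwise let $k$ nodes lie outside the largest component. Balance and (12) give $\gamma|F_g|\le y-\gamma\kappa k+o(n)$. We also have $\gamma|F_g|\le(1-\eta)n+o(n)\le y+k-\eta n+o(n)$. The first bound proves (16) when $k\ge\eta n/2$, and the second proves it otherwise.

The spanning forest is a subgraph of $F$ that $\sigma'$ maps into $\sigma F$. A forest with $y$ edges and $h\le y$ nontrivial components has at most $n^hK^y$ embeddings in $\sigma F$. By (8), each has probability at most $(C/n)^{y+h}$. So a given value of $y$ has probability at most $\binom my(C'/n)^y$. With (15) and (16), the contribution to (14) is at most

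$$2^{-j_0}e^{O(n/d+\log^2n)}\sum_y\binom my(C''n^{-\kappa''})^y=2^{-j_0}e^{O(n/d+n^{1-\kappa''})}\to0.$$

**Step 5: the contribution of $k:=m-|F_g|<\eta m$.** By (13), this is at most

$$e^{-\zeta n}\sum_g\sum_{|F'|=m}q(X'\setminus X).$$

An edge of $F'$ contributes a factor $1$ to $q(X'\setminus X)$ if it lies in $F_g$. It contributes at most $2p$ if it lies in exactly one of $F$ and $gF$, and at most $4p^2$ otherwise. The factors of all pairs outside $F_g$ sum to at most $3n^{1-\gamma}$. Since $F'$ has $l\ge k$ edges outside $F_g$, the inner sum is at most

$$\sum_{l\ge k}\binom ml\frac{(3n)^l}{l!}n^{-\gamma l}\le n^{-\gamma k}\,\eta^{-2\eta m}(1+\eta)^me^{3\eta n}.\tag{17}$$

Here we used $n^{-\gamma}\le\eta^2$.

It remains to count the permutations $g$ with a given $k$. The spanning subgraph $g^{-1}F_g\subset F$ has $m-k$ edges. Each of its components satisfies $e\le\frac mns$ by balance. All but $O(\log n)$ of them satisfy $e\le\frac mn(s-1)$ by (12). So there are at most $kn/m+O(\log n)$ components.

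To specify $g$, choose this subgraph, the set of moved nodes, and the image of one root in each component. Exploring from the roots leaves at most $K$ choices at each moved node. By Step 2 and $n/m=\gamma+O(1/\log n)$, the number of such $g$ is at most

$$n^{\gamma k}e^{O(\eta\log(1/\eta))n}.$$

Multiplying by (17) and summing over $k$ bounds the contribution by $e^{-\zeta n+O(\eta\log(1/\eta))n}$. This tends to zero for small $\eta$, which proves (14). Since $\pi\in\mathcal O$ and $\zeta>0$ were arbitrary, the lower bound follows. ∎
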